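# Smart Meter Privacy with an Energy Harvesting Device and a Finite Battery: A Separation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—A user can conceal part of the electricity demand from a smart meter (SM) by serving it from an energy harvesting device (EHD). The minimum information leakage is known for memoryless harvests when the battery is infinite or absent. This paper treats a finite battery and harvests with arbitrary memory. The battery is lossless, initially full and charged only by the harvest. Load and harvest are independent and have finite means.

For an i.i.d. load, the problem is shown to separate into a rate-distortion problem and an online power control problem. Let $r$ be the mean energy available per slot divided by the battery capacity. As $r\to0$, the separated problem gives the minimum leakage rate within $O(\sqrt r\log(1/r))$, uniformly over load and harvest distributions, whether or not the utility provider (UP) sees the harvest. The exponent $1/2$ is optimal. If the UP sees the harvest, the error is at most two bits for every $r$. Separation also holds asymptotically for finite-state irreducible aperiodic Markov loads.

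For loads with arbitrary memory, one policy that uses no load statistics is within two bits per slot of optimal when the UP sees the harvest. Hiding the harvest saves at most $\log\log_2(2+2r)+O(1)$ per slot.

## I. Introduction

Frequent SM readings reveal what happens inside a home. An energy management unit (EMU) can limit this disclosure by drawing part of the demand from an EHD, so that the meter records a different sequence. The protection obtained depends on the harvest and on how much of it can be stored.

Under an average power constraint, the minimum mutual information between demand and readings is the privacy-power function of [2]. Giaconi, Gündüz and Poor [1] found the minimum for an i.i.d. load and an i.i.d. harvest when the battery capacity is infinite or zero. They left the finite battery open, and observed that solar harvests are far from i.i.d. These two issues belong together. A battery that stores thousands of slots of mean harvest may still run out every night, and the infinite-battery formula then fails.

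The journal version [3] studies finite batteries through numerically optimized policies. For related models that allow charging from the grid, [4] and [5] give dynamic programs whose state is the UP's posterior distribution. Without harvesting, and with grid charging, Li, Khisti and Mahajan [6] obtain a single-letter solution for i.i.d. loads, and [7] gives bounds for general loads. In communications, online power control with i.i.d. harvests has been solved within a constant gap [8], and it approximates the capacity of the energy harvesting Gaussian channel [9].

We show that the UP's posterior can be removed from the problem, at a cost that is controlled uniformly. The EMU first assigns each slot an energy budget that depends only on the harvest so far. It then spends each budget, on average, through a single-letter test channel. A small private reserve absorbs the difference between budget and actual discharge. We prove that no policy does appreciably better when the battery is large compared with the mean harvest per slot, even if the harvest is secret. The bounds hold at every horizon and need no stationarity or mixing of the harvest.

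Section II gives the model. Section III proves the separation theorem for i.i.d. loads, and Section IV treats loads with memory. Section V evaluates a binary example and examines the tightness of the bounds. Section VI concludes.

## II. System Model

We use the model of [1] over $n$ slots. In slot $t$ the input load is $X_t\ge0$, the harvest is $E_t\ge0$, and the EMU draws the output load $Y_t\in[0,X_t]$ from the grid. The *discharge* $D_t=X_t-Y_t$ comes from the EHD. The battery has capacity $0<B<\infty$, starts at $S_1=B$, and must satisfy
$$S_{t+1}=\min\{S_t+E_t-D_t,\;B\}\ge0 .$$
Unrolling the recursion shows that this is equivalent to
$$\sum_{u=s}^tD_u\le B+\sum_{u=s}^tE_u,\qquad 1\le s\le t\le n. \tag{1}$$

The harvest $E^n$ has an arbitrary joint law and is independent of $X^n$. Loads and harvests have finite means. Until Section IV, the load is i.i.d. with an arbitrary law $p_X$ on $[0,\infty)$. Put
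$$\bar P_E=\frac1n\sum_t\mathbb E[E_t],\qquad r=\frac{\bar P_E}{B}+\frac1n .$$
By (1), the mean discharge per slot is at most $rB$.

Information is measured in nats. We write $\gamma(m)=(1+m)\ln(1+m)-m\ln m$ for the largest entropy of a nonnegative integer variable with mean at most $m$. This function is increasing and concave, with $\gamma(m)\le1+\ln(1+m)$. The value $\gamma(1)=\ln4$ is two bits.

### A. Definitions

**Definition 1.** A *policy* chooses $Y_t\in[0,X_t]$ from $(X^t,E^t)$ and independent private randomness, subject to (1). The minimum information leakage rates with the harvest hidden from, and known to, the UP are
$$\mathcal I_B=\inf\frac1nI(X^n;Y^n),\qquad \bar{\mathcal I}_B=\inf\frac1nI(X^n;Y^n|E^n).$$

Independence of $X^n$ and $E^n$ gives $\mathcal I_B\le\bar{\mathcal I}_B$. Our bounds hold for each $n$, and hence also for the long-run rates considered in [1].

**Definition 2.** A *test channel* is a pair $(X,Y)$ with $X\sim p_X$ and $0\le Y\le X$. Writing $D=X-Y$, the *privacy-power function* and its Lagrangian are
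$$R(g)=\inf_{\mathbb E[D]\le g}I(X;Y),\qquad F(\lambda)=\inf_{g\ge0}\{R(g)+\lambda g\}.$$

The function $R$ is convex and nonincreasing. It is finite for $g>0$, as the choice $Y=g\lfloor X/g\rfloor$ shows. Lower semicontinuity of mutual information gives $R(0)=\lim_{g\downarrow0}R(g)$, which may be infinite.

**Definition 3.** A *plan* is a sequence of budgets $G_t=G_t(E^t)\ge0$ that satisfies (1) in place of $D_t$. The *power control value* is
$$V_B=\inf_{\text{plans}}\frac1n\sum_t\mathbb E[R(G_t)].$$

The load enters $V_B$ only through $R$. For a Markov harvest, $nV_B=\mathbb E[v_1(B,E_1)]$, where $v_{n+1}=0$ and
$$v_t(s,e)=\inf_{0\le g\le s+e}\Big\{R(g)+\mathbb E\big[v_{t+1}(\min\{s+e-g,B\},E_{t+1})\,\big|\,E_t=e\big]\Big\}.$$
This is the usual power control recursion, and it has no belief state.

We will use the following *averaging property*. Suppose that $\tilde G_t\ge0$ satisfies (1) and is a function of $E^t$ and of a random element independent of $E^n$. Then $\mathbb E[\tilde G_t|E^n]$ is a plan, and Jensen's inequality gives $nV_B\le\sum_t\mathbb E[R(\tilde G_t)]$. In particular, $\mathbb E[D_t|E^n]$ is a plan for every policy.

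### B. Properties of the Privacy-Power Function

The first lemma extends a decomposition of the exponential law used by Verdú [10].

**Lemma 1.** Let $\lambda>0$, and let $f$ be a positive, continuously differentiable probability density on $[0,\infty)$ with $f'\ge-\lambda f$. Every test channel satisfies
$$F(\lambda)\le I(X;Y)+\mathbb E\Big[\ln\frac{\lambda}{f(D)}\Big].$$

*Proof.* The measure $\nu(dv)=\lambda^{-1}f(0)\delta_0(dv)+(f(v)+f'(v)/\lambda)\,dv$ is nonnegative, and
$$\int_{[0,d]}\lambda e^{-\lambda(d-v)}\nu(dv)=f(d).$$
Integrating over $d$ shows that $\nu$ has total mass one.

Given $(X,Y)$, draw $\Delta\in[0,D]$ with density $\lambda e^{-\lambda(D-v)}/f(D)$ relative to $\nu$. Then $Y'=Y+\Delta$ is a test channel with discharge $D'=D-\Delta$. Bounding $I(X;\Delta|Y)$ by the mean divergence from $\nu$ gives
$$I(X;Y')\le I(X;Y)+\mathbb E\Big[\ln\frac\lambda{f(D)}\Big]-\lambda\mathbb E[D'].$$
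Finally, $F(\lambda)\le I(X;Y')+\lambda\mathbb E[D']$. ∎

**Lemma 2.** For $g\ge0$ and $0<c\le1$, we have $R(cg)\le R(g)+\ln(1/c)$.

*Proof.* Let $g>0$, and let $-\lambda$ be a subgradient of $R$ at $cg$. If $\lambda g\le1$, then $R(cg)-R(g)\le1-c\le\ln(1/c)$.

Otherwise, Lemma 1 with $f(d)=e^{-d/g}/g$ gives $F(\lambda)\le R(g)+1+\ln(\lambda g)$. Now use $R(cg)=F(\lambda)-\lambda cg$ and $1+\ln(\lambda cg)\le\lambda cg$. ∎

## III. EHD with a Finite Battery

**Theorem 1 (Separation).** Let the load be i.i.d. For every harvest process, battery capacity and horizon,
$$V_B\le\bar{\mathcal I}_B\le V_B+\ln4. \tag{2}$$
If $r\le1$, then also
$$V_B-\sqrt r\Big(6+\ln\frac1r\Big)\;\le\;\mathcal I_B\;\le\;\bar{\mathcal I}_B\;\le\;V_B+2\sqrt r\Big(1+\sqrt{\ln\frac er}\Big). \tag{3}$$

Thus, along any sequence of systems with $r\to0$, both leakage rates equal $V_B+o(1)$. The load law and the harvest process may change arbitrarily along the sequence. At $r=10^{-5}$, the lower and upper errors in (3) are below $0.06$ and $0.03$ nats, respectively.

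### A. Harvest Known at the UP

*Converse.* Given $E^n$, the loads are still i.i.d. Hence
$$I(X^n;Y^n|E^n)\ge\sum_tI(X_t;Y_t|E^n)\ge\sum_t\mathbb E\big[R(\mathbb E[D_t|E^n])\big]\ge nV_B .$$

*Achievability.* It suffices to consider plans with positive values in a countable set. Indeed, we can mix any plan with a small multiple of the constant plan $B/n$, and round down to powers of $1+\epsilon$. By convexity and Lemma 2, the increase in cost can be made arbitrarily small.

For each budget $g$ that occurs, fix a test channel $(X,Y^*)$ whose discharge $D^*$ has mean at most $g$ and whose information is at most $R(g)+\epsilon$. We suppress $\epsilon$ below. We also condition on $E^n$, so that the budgets are constants.

For (2), use the channel for $g=G_t$ and output $Y_t=Y^*+gJ$, where $J=\lfloor D^*/g\rfloor$. The discharge is less than $G_t$, so the policy is feasible. Since $\mathbb E[J]\le1$, the slot leaks at most $R(G_t)+H(J)\le R(G_t)+\ln4$.

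For the upper bound in (3), we use the following scheme.

### B. Uniform-Reserve Scheme

Fix $x>0$, and put $g_t=G_t/(1+x)$ and $b=xB/(1+x)$. The EMU keeps a private counter $Z_t$, which will be uniform on $[0,b]$ in every slot. Keeping the law of the stored energy invariant is also the idea behind the policy of [6].

Draw $Z_1$ uniformly. In slot $t$, write $g=g_t$ and $Z=Z_t$. Draw $Y^*$ from the test channel for $g$, and draw an independent $U$ uniformly from $(0,1)$.

- If $D^*\le Z+g$, *accept*: set $J=0$ and $\tilde Z=Z+g-D^*$.
- Otherwise, *reject*: set $J=\lfloor D^*/(gU)\rfloor\ge1$ and $\tilde Z=g(1-U)$.

In both cases output $Y_t=Y^*+JgU$. Then $0\le Y_t\le X_t$ and $0\le\tilde Z\le Z+g-D_t$.

**Lemma 3.** If $Z$ is uniform on $[0,b]$ and independent of $(X_t,Y^*,U)$, then the rejection probability satisfies $\pi\le g/b$. Moreover, $\Pr(\tilde Z\le z)\le z/b$ for all $z\ge0$.

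*Proof.* Let $\psi(z)=\mathbb E[(z-g+D^*)^+]$. Rejection requires $Z<D^*-g$, so $b\pi\le\psi(0)\le g$. Acceptance with $\tilde Z\le z$ requires $Z\in[D^*-g,\,D^*-g+z]$. Therefore
$$b\Pr(\tilde Z\le z)\le\psi(z)-\psi(0)+\psi(0)\min\{1,z/g\}.$$
For $z\ge g$, the right side is $\psi(z)=z-g+\mathbb E[D^*]\le z$. For $z<g$, convexity of $\psi$ bounds it by $(z/g)\psi(g)\le z$. ∎

The distribution function $F_{\tilde Z}$ is continuous. Set $Z_{t+1}=bF_{\tilde Z}(\tilde Z)$. This variable is uniform on $[0,b]$, and $Z_{t+1}\le\tilde Z$ by Lemma 3. It is independent of the future loads, so the construction can be repeated.

Since $D_t\le g_t+Z_t-Z_{t+1}$, we have
$$\sum_{u=s}^tD_u\le b+\frac{1}{1+x}\Big(B+\sum_{u=s}^tE_u\Big),$$
which implies (1).

The output depends on the past only through $Z_t$. The chain rule therefore bounds the total leakage by $\sum_tI(X_t,Z_t;Y_t)$, and
$$I(X_t,Z_t;Y_t)\le I(X_t,Z_t;Y^*,U,J)\le R(g_t)+H(J|U).$$

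The rejection event is independent of $U$, and its indicator has entropy at most $\pi\ln(e/\pi)$. Given rejection and $U=u$, the positive integer $J$ has mean at most $1/(\pi u)$. Its conditional entropy is thus at most $1+\ln(1/(\pi u))$. Using $\mathbb E[\ln(1/U)]=1$, and then $\pi\ln(\sqrt r/\pi)\le\sqrt r-\pi$, we obtain
$$H(J|U)\le3\pi+2\pi\ln\frac1\pi\le\pi\ln\frac er+2\sqrt r .$$

Now $\pi\le G_t/(xB)$, whose average over slots and harvests is at most $r/x$. Lemma 2 gives $R(g_t)\le R(G_t)+x$. Hence
$$\bar{\mathcal I}_B\le V_B+x+\frac rx\ln\frac er+2\sqrt r .$$
The choice $x=\sqrt{r\ln(e/r)}$ proves the upper bound in (3).

### C. Harvest Known Only by the EMU

It remains to prove the lower bound in (3). Conditioning on $E^n$ is no longer free, and the harvest may have arbitrarily large entropy. We instead build a plan from the past discharges of the given policy. These discharges fill a fictitious battery, whose level sets a price for energy, as in the drift-plus-penalty method [11].

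Fix a policy with finite leakage, and let $\mathcal F_t=\sigma(X^t,Y^t)$. Given $\mathcal F_{t-1}$, the pair $(X_t,Y_t)$ is a test channel. Let $I_t$ be its mutual information. Then
$$I(X^n;Y^n)=\sum_tI(X_t;Y^n|X^{t-1})\ge\sum_t\mathbb E[I_t]. \tag{4}$$

*Step 1: the price.* Fix $L\ge2$ and $b>0$. Put $k=e^L-1>L$ and $\tau=L/b$, and define
$$\Phi(z)=-k\ln(1-e^{-\tau z}),\qquad \lambda(z)=-\Phi'(z)=\frac{k\tau}{e^{\tau z}-1}.$$
The function $\Phi$ is positive, decreasing and strictly convex, and $\lambda(b)=\tau$. Also define
$$\varphi(s)=\int_0^s\min\Big\{\frac k{k+v},\frac Lv\Big\}dv,\qquad N=\int_0^\infty e^{-\varphi(s)}ds .$$
The two terms in the minimum cross at $v=kL/(k-L)$. With $\theta=(1-L/k)^{k-1}\le e^{1-L}$, direct integration gives
$$N=1+\frac{1-\theta}{k-1}+\frac{\theta}{L-1}\le1+\frac1{e^L-2}+e^{1-L}\le1+e^{2-L}. \tag{5}$$
Since $\varphi'\le1$, Lemma 1 applies to $f(d)=\lambda e^{-\varphi(\lambda d)}/N$. For every $\lambda>0$ and every test channel,
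$$F(\lambda)\le I(X;Y)+\mathbb E[\varphi(\lambda D)]+\ln N. \tag{6}$$

*Step 2: a pathwise inequality.* Let $w\in(0,b]$, $\lambda=\lambda(w)$ and $d>0$. Then
$$\frac1{\lambda(w+d)}=e^{\tau d}\Big(\frac1\lambda+\frac{1-e^{-\tau d}}{k\tau}\Big)\le e^{\tau d}\Big(\frac1\lambda+\frac dk\Big).$$
Because $e^{-\tau d}+\tau d\ge1$, it follows that
$$\lambda(w+d)+L\tau\;\ge\;\lambda\Big(e^{-\tau d}\frac{k}{k+\lambda d}+\tau d\,\frac L{\lambda d}\Big)\;\ge\;\lambda\varphi'(\lambda d).$$
Integrate over $d$, and use $\lambda(z)\le\tau$ for $z\ge b$. This gives
$$\varphi(\lambda d)\le\Phi(w)-\Phi(\min\{w+d,b\})+(L+1)\tau d. \tag{7}$$

*Step 3: the plan.* Start from $Z_1=b$. Let $\tilde G_t$ be the unique minimizer of $R(g)+\Phi(Z_t-g)$ over $0\le g<Z_t$, and set
$$W_t=Z_t-\tilde G_t,\qquad\lambda_t=\lambda(W_t),\qquad Z_{t+1}=\min\{W_t+D_t,b\}.$$
The variables $\tilde G_t$, $W_t$ and $\lambda_t$ are $\mathcal F_{t-1}$-measurable. The optimality condition for $\tilde G_t$ and the convexity of $\Phi$ give, respectively,
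$$R(\tilde G_t)+\lambda_t\tilde G_t=F(\lambda_t),\qquad\Phi(W_t)\le\Phi(Z_t)+\lambda_t\tilde G_t .$$
Combining these with (6) and (7), conditionally on $\mathcal F_{t-1}$, yields
$$R(\tilde G_t)+\mathbb E[\Phi(Z_{t+1})|\mathcal F_{t-1}]\le I_t+\Phi(Z_t)+\ln N+(L+1)\tau\,\mathbb E[D_t|\mathcal F_{t-1}].$$
By induction, every term is integrable. Take expectations and sum over $t$. Using (4) and $\Phi(Z_{n+1})\ge\Phi(Z_1)$, we get
$$\frac1n\sum_t\mathbb E[R(\tilde G_t)]\le\frac1nI(X^n;Y^n)+\ln N+L(L+1)\frac{rB}b. \tag{8}$$

Since $W_t>0$ and $Z_s\le b$,
$$\sum_{u=s}^t\tilde G_u\le b+\sum_{u=s}^{t-1}D_u\le b+B+\sum_{u=s}^tE_u .$$
Thus $\frac B{B+b}\tilde G_t$ satisfies (1). The averaging property applies, with the load counted as part of the independent randomness. By Lemma 2, (5) and (8),
$$V_B\le\mathcal I_B+e^{2-L}+L(L+1)\frac{rB}b+\frac bB .$$
Choose $b=B\sqrt{rL(L+1)}$ and $L=2+\frac12\ln(1/r)$. The error is then at most $\sqrt r(2L+2)=\sqrt r(6+\ln(1/r))$. This completes the proof of Theorem 1. ∎

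## IV. Input Load with Memory

### A. Arbitrary Input Load

Now let $X^n$ have any joint law. A *log-optimal plan* $G^*$ maximizes $\sum_t\mathbb E[\ln G_t]$. It depends only on $B$ and the law of the harvest.

Such a plan exists. Plans are dominated by $B+E_t$, so they form a weakly compact convex set in $L^1$. The objective is concave, upper semicontinuous by Fatou's lemma, and finite at the plan $B/n$.

**Theorem 2.** Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$. For every load process, the policy $\tilde Y_t=(X_t-U_tG_t^*)^+$ satisfies
$$\frac1nI(X^n;\tilde Y^n|E^n)\le\bar{\mathcal I}_B+\ln4. \tag{9}$$
Moreover, for every load process,
$$0\le\bar{\mathcal I}_B-\mathcal I_B\le\ln\log_2(2+2r)+7. \tag{10}$$

The proof combines the dithering argument of Ziv [12] and Zamir and Feder [13] with the optimality condition for log-optimal portfolios [14].

*Proof.* For any plan $G$ and $0<\epsilon<1$, optimality gives $\sum_t\mathbb E[\ln(1-\epsilon+\epsilon G_t/G_t^*)]\le0$. Divide by $\epsilon$ and let $\epsilon\downarrow0$. Fatou's lemma yields
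$$\sum_t\mathbb E[G_t/G_t^*]\le n. \tag{11}$$
By the averaging property, (11) also holds with the discharges $D_t$ of any policy in place of $G_t$. Fix such a policy, with output $Y^n$.

Let $M$ be a function of $E^n$, and let $Q_t>0$ be functions of $M$. Put $T_t=X_t-U_tQ_t$, with $U^n$ independent of everything else. Given $(Y^n,M)$, observing $T^n$ is equivalent to observing $\Xi_t=D_t/Q_t+1-U_t$ for all $t$.

Given $(X^n,Y^n,M)$, the vector $\Xi^n$ has zero differential entropy. Also, $h(\Xi_t)\le H(\lfloor\Xi_t\rfloor)$ and $\mathbb E\lfloor\Xi_t\rfloor=\mathbb E[D_t/Q_t]$. The chain rule therefore gives
$$I(X^n;T^n|M)\le I(X^n;Y^n|M)+n\gamma\Big(\frac1n\sum_t\mathbb E[D_t/Q_t]\Big). \tag{12}$$
Taking $M=E^n$ and $Q_t=G_t^*$ proves (9), since $\tilde Y_t=T_t^+$.

For (10), take $K_t=\lfloor\log_2(G_t^*/B)\rfloor$, $M=K^n$ and $Q_t=B2^{K_t}\in(G_t^*/2,G_t^*]$. The policy with output $T_t^+$ is feasible and depends on the harvest only through $K^n$. Hence (11) and (12) give
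$$n\bar{\mathcal I}_B\le I(X^n;T^n|K^n)\le I(X^n;Y^n)+H(K^n)+n\gamma(2).$$

We bound $H(K^n)$ by writing $K_t=K_t^+-K_t^-$. Since $K_t^+\le\log_2(1+E_t/B)$, the positive parts have joint entropy at most
$$n\gamma(\log_2(1+r))\le n\big(1+\ln\log_2(2+2r)\big).$$

For the negative parts, let $A_t=\min\{G_t^*,B\}$, $A_0=B$ and $K_0^-=0$. The sequence $A_{t-1}/2$ is a plan, because
$$\sum_{u=s}^tA_{u-1}\le B+\sum_{u=s}^{t-1}G_u^*\le2B+\sum_{u=s}^tE_u .$$
Since $\lceil\log_2y\rceil\le y$ for $y>1$, we have $(K_t^--K_{t-1}^-)^+\le A_{t-1}/G_t^*$. By (11), the upward increments of $K^-$ have expected total at most $2n$. The downward increments have no larger total, because $K_n^-\ge K_0^-$.

Describing both kinds of increments costs at most $2n\gamma(2)$. Finally, $1+3\gamma(2)<7$. ∎

**Remark 1.** For i.i.d. loads, (2) and (10) give $\mathcal I_B\ge V_B-\ln\log_2(2+2r)-7$. This complements (3) when $r>1$.

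### B. Markov Input Load

Let the load be a stationary, irreducible and aperiodic Markov chain on a subset of $\{0,\dots,a\}$. Let $R_k(g)$ be the minimum of $\frac1kI(X^k;Y^k)$ over causal channels with $0\le Y_t\le X_t$ and mean discharge per slot at most $g$. Put $R_\infty=\inf_kR_k$. This is the causal, multi-letter privacy-power function.

**Theorem 3.** For such a load, define $V_B$ with $R_\infty$ in place of $R$. There is a constant $C$, depending only on the chain, such that for every harvest process, every $B\ge2$ and every $n$,
$$V_B-\delta\le\mathcal I_B\le\bar{\mathcal I}_B\le V_B+\delta,\qquad\delta=C\big(B^{-1/4}\ln B+B^{3/4}/n\big).$$

*Proof.* Rounding the outputs up preserves feasibility and cannot increase leakage, so we take them to be integers. Put $H_0=\ln(a+1)$. We need three facts.

(i) By the Markov property, restricting a causal channel to a block of consecutive slots gives a causal channel. Each block of the load shares at most $H_0$ nats with its past. Hence the leakage of a causal channel is at least the sum of the block leakages, minus $H_0$ per block. Independent use of channels on blocks leaks at most that sum. Thus $R_l\ge R_{lk}\ge R_k-H_0/k$, and
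$$R_k-H_0/k\le R_\infty\le R_k .$$

(ii) Each $R_k$ is convex, and $R_k(0)-R_k(\eta)\le\gamma(\eta)$ because $H(X^k|Y^k)\le\sum_tH(D_t)$. So $R_k(g)-R_k(g+\eta)\le\gamma(\eta)$ for all $g$. By (i), $R_\infty$ is also convex and obeys the same bound.

(iii) Let $G_t\le a$ be a plan, with average $\bar G_j$ on the $j$th block of length $\ell$. Put $c_\ell=B/(B+2\ell a)$. Then (1) holds if we spend at most $c_\ell\ell\bar G_j$ in each complete block $j+1$, and nothing elsewhere. Indeed, the amount spent in $[s,t]$ is at most
$$c_\ell\sum_{s-2\ell<u\le t}G_u\le c_\ell\Big(2\ell a+B+\sum_{u=s}^tE_u\Big).$$
Note also that $c_\ell\bar G_j\ge\bar G_j-2\ell a^2/B$.

Take $k=\lceil B^{1/4}\rceil$.

*Converse.* Given a policy, let $G_t=\mathbb E[D_t|E^n]$. Use blocks of length $k$, and put $M_j=\lceil k\bar G_j\rceil$. Revealing all the $M_j$ to the UP costs at most $\ln(ka+1)$ per block. Given these variables, the load has its original law, the channel is causal, and block $j$ has mean total discharge at most $M_j$. By (i),
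$$I(X^n;Y^n)\ge k\sum_j\mathbb E[R_\infty(\bar G_j+1/k)]-\frac nk\big(H_0+\ln(ka+1)\big).$$
By (iii), assigning $c_k\bar G_j$ to each slot of block $j+1$ defines a plan. Its total cost is at most $k\sum_j\mathbb E[R_\infty(c_k\bar G_j)]+2kH_0$. Fact (ii) now gives $V_B\le\mathcal I_B+\delta$.

*Achievability.* Take any plan. We may assume $G_t\le a$, since $R_\infty(a)=0$. Use blocks of length $\ell=k^3$, and condition on $E^n$.

In block $j+1$, put $g=\lfloor c_\ell\ell\bar G_j\rfloor/\ell$. Apply an optimal channel for $R_k(g)$ independently to each of the $k^2$ sub-blocks of length $k$, and call the output $Y^*$. Follow $Y^*$ until the total discharge reaches $\ell g$, and serve all further demand in the block from the grid. In the first block and any incomplete last block, output $X_t$. This policy is feasible by (iii).

The proposed sub-block discharges are at most $ka$ and are conditionally independent given the load. The chain mixes geometrically, so their sum has variance $O(k^2\cdot k^2)$. The nonnegative integers $Y_t-Y_t^*$ add up to the excess of this sum over $\ell g$. They therefore have mean $O(1/k)$ per slot, and describing them costs $\gamma(O(1/k))$ per slot.

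The sequence $Y^*$ leaks at most $R_k(g)$ per slot. By (i) and (ii),
$$R_k(g)\le R_\infty(\bar G_j)+H_0/k+\gamma(1/\ell+2\ell a^2/B).$$
The unprotected blocks cost at most $2\ell H_0$ in total. Jensen's inequality within each block gives $\bar{\mathcal I}_B\le V_B+\delta$. ∎

## V. Binary Input Load and Tightness

### A. A Day-and-Night Harvest

Let the load be i.i.d. Bernoulli with $\Pr(X=1)=q$. From [1],
$$R(g)=g\ln g-q\ln q-(1-q+g)\ln(1-q+g)\quad\text{for }g\le q,$$
and $R(g)=0$ otherwise. Let the harvest alternate between $T$ slots with $E_t=1$ and $T$ slots with $E_t=0$. Take $B=\alpha T$ with $0<\alpha\le1/2$.

The average budget at night is at most $\alpha$, and the long-run average over all slots is at most $1/2$. By convexity, as $n\to\infty$ it is optimal to budget $\alpha$ by night and $1-\alpha$ by day. Letting $n\to\infty$ and then $T\to\infty$, Theorem 1 shows that both leakage rates converge to
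$$\tfrac12R(\alpha)+\tfrac12R(1-\alpha).$$
For $q=0.7$ and $\alpha=0.1$, this is $0.278$ bits. An infinite battery gives $0.118$ bits, and no battery gives $0.441$ bits. Neither extreme describes this system, although $B\to\infty$.

### B. Tightness of the Bounds

**Theorem 4.** Already for i.i.d. loads:

1. there are systems with $r\to0$ and $\mathcal I_B-V_B\ge c\sqrt r$, for an absolute constant $c>0$;
2. the constant $\ln4$ in (2) cannot be reduced;
3. there are systems with $r\to\infty$ and $\bar{\mathcal I}_B-\mathcal I_B\ge\ln\ln r-O(1)$.

*Proof.* 1) Take $q=1/2$ and $B=T/2$. Let $E_t=B$ when $T$ divides $t$, and $E_t=0$ otherwise. Let $n$ be a multiple of $T$, so that $r\le2/T$. The constant budget $1/2$ is a plan, so $V_B=0$.

In the first $T-1$ slots of each period, $\sum Y_t\ge(\sum X_t-T/2)^+$. By the central limit theorem, the right side has mean $(1+o(1))\sqrt{T/(8\pi)}$. Since $Y_t>0$ implies $X_t=1$, we have $I(X_t;Y_t)\ge\mathbb E[Y_t]\ln2$. Summing over $t$ proves the claim.

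2) Let $X$ be geometric on $\{0,1,\dots\}$ with mean $1-\epsilon$. Let $E_t=1-\epsilon$ and $B<\epsilon$. Then $V_B=0$. However, $D_t<1$ forces $X_t=\lceil Y_t\rceil$, so $\bar{\mathcal I}_B=\gamma(1-\epsilon)$. This tends to $\ln4$ as $\epsilon\to0$.

3) Let $B=1$, let $X$ be uniform on $[0,\rho]$, and let the $\ln E_t$ be i.i.d. uniform on $[0,\ln\rho]$. The policy $Y_t=(X_t-E_t)^+$ gives
$$\mathcal I_B\le h(X-E)-h(E)\le\ln(2\rho)-\ln\ln\rho-\mathbb E[\ln E].$$
Every plan has $G_t\le2E_t$. Also $R(g)\ge\ln\rho-\ln(eg)$, because $h(X|Y)\le h(D)\le\ln(eg)$. Therefore
$$\bar{\mathcal I}_B\ge V_B\ge\ln\rho-\ln(2e)-\mathbb E[\ln E].$$
The difference is at least $\ln\ln\rho-\ln(4e)$. Finally, $r\le\rho+1$, and $r\to\infty$ as $\rho\to\infty$. ∎

## VI. Conclusions

For i.i.d. loads, SM privacy with a finite battery reduces to online power control with the privacy-power function as its cost. The error vanishes uniformly as $r\to0$, for harvests with any memory, and its order is optimal up to a logarithmic factor. In this regime, keeping the harvest secret brings no asymptotic benefit. The reduction extends to finite-state irreducible aperiodic Markov loads. For arbitrary loads, a single dithering policy is within two bits of optimal when the UP sees the harvest.

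These results do not give the exact leakage at a fixed $r$. It also remains open whether the logarithmic factors in (3) are necessary, and what the best error rate is in Theorem 3.
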